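# The Limits of Short-Term Predictions for the Bahncard Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a short-term prediction can be worth in the Bahncard problem, where a card valid for time $T$ multiplies ticket prices by $\beta$. Write competitive ratios as $1/(1-(1-\beta)\kappa)$. With exact predictions, the PFSUM algorithm of Zhao, Tang, Chen and Deng has $\kappa=1/2$. Randomization without predictions gives $\kappa=1/e$.

We determine the optimal randomized ratio, for every $\beta$, when the trips of each period are revealed at its start. It corresponds to $\kappa^*=0.312\ldots$. The same value is a lower bound for every prediction window shorter than $T$, and is approached as the window tends to $T$. With the rolling totals used by PFSUM, we achieve the strictly smaller value $\sec 1-\tan 1=0.293\ldots$, and we prove that the resulting ratio is within a factor $1.07$ of optimal. For $\beta=0$, this lowers PFSUM's consistency from $2$ to $1.415\ldots$, while no algorithm can go below $1.366$.

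## 1 Introduction

A Bahncard costs $C$ and, for a period of length $T$, lowers each ticket price $p$ to $\beta p$, where $0\le\beta<1$. In the Bahncard problem, a traveler meets her trips one at a time and must choose when to buy cards. The optimal competitive ratio is $2-\beta$ for deterministic algorithms [2] and $e/(e-1+\beta)$ for randomized ones [2, 3].

Learning-augmented algorithms [7, 8] try to beat such bounds using predictions. Their *consistency* is the ratio under exact predictions, and their *robustness* is the ratio under arbitrary ones. Zhao et al. [1] argued that a traveler can only predict the near future. They first considered a prediction window of length $w<T$, and then settled on the total ticket price of the next $T$ time units. With this prediction, their deterministic algorithm PFSUM is $2/(1+\beta)$-consistent and $1/\beta$-robust.

Their work leaves three questions. First, it gives no lower bound for general algorithms. Second, $2/(1+\beta)$ always exceeds $e/(e-1+\beta)$, so it does not show that short-term predictions improve on the best prediction-free guarantee. Third, it abandons windows shorter than $T$ after one algorithm fails, and it is unclear whether such windows are inherently weaker.

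In this paper, we address all three. We consider three kinds of prediction.

- **Totals**, as in [1]: at each request time $t$, the total regular price in $[t,t+T)$.
- **Lookahead $w$**, as in [4]: at each time $t$, the times and prices of all requests in $[t,t+w]$.
- **Periodic**: at each time $jT$, the times and prices of all requests in $[jT,(j+1)T)$.

Let $\delta_{\rm tot}$, $\delta_w$ and $\delta_{\rm per}$ be the infimum consistency of randomized algorithms in these models. Put
$$\Lambda(\kappa):=\frac1{1-(1-\beta)\kappa},$$
so that $2/(1+\beta)=\Lambda(1/2)$ and $e/(e-1+\beta)=\Lambda(1/e)$. We identify a constant $\kappa^*=0.312\ldots$ such that, for every $\beta$,
$$\delta_{\rm per}=\inf_{w<T}\delta_w=\Lambda(\kappa^*).\tag{1}$$
With $\kappa_0=\sec1-\tan1=0.293\ldots$, we also prove
$$1+\frac{1-\beta}{3(1+\beta)}\le\delta_T\le\delta_{\rm tot}\le\Lambda(\kappa_0).\tag{2}$$
For $\beta=0$, the lower bound in (2) improves to $(1+\sqrt3)/2$.

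Thus short-term predictions do help a randomized traveler, but at least a third of PFSUM's excess over $1$ is unavoidable. Moreover, $\kappa_0<\kappa^*$. A rolling total over the whole validity period is therefore worth strictly more than complete knowledge of any shorter window. The bounds in (2) do not coincide, and we leave the exact value of $\delta_{\rm tot}$ open.

## 2 Related Work

**The Bahncard problem.** Fleischer [2] introduced the problem and the $(2-\beta)$-competitive algorithm SUM. Karlin et al. [3] attained the optimal randomized ratio. Wang et al. [4] obtained both ratios for cloud instance reservation and extended their algorithms to exact lookahead $w<T$. We know of no earlier guarantee below $e/(e-1+\beta)$ in any of our three models.

**Learning-augmented algorithms.** The closest work is [1]. Bamas et al. [5] obtain better consistency from a predicted optimal solution, which may depend on the entire future. Drygala et al. [6] study how many predictions are needed, and Coester et al. [11] use predicted dual solutions for parking permits. Kumar et al. [14] study ski rental when part of the demand is known in advance. In ski rental, an exact total gives ratio $1$. Our lower bounds rely on the expiry of cards.

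**Techniques.** The linear program and the rounding in Section 3 are standard [5, 9], and Coester and Turoczy [10] use a similar greedy dual for parking permits. Declining to buy with a fixed probability is familiar from ski rental with two general options [12]. Our first construction borrows the record indicators of the secretary problem. The recursion in our second construction is a variant of the one for maximum-weight matching on a randomly weighted path; see [13].

## 3 Preliminaries

An input $\sigma$ is a finite sequence of requests $(t_i,p_i)$ with $0\le t_1<t_2<\cdots$. We assume $p_i>0$, as free trips can be ignored. A card bought at time $t$ covers $[t,t+T)$, and an uncovered request is *regular*. The adversary is oblivious, and ratios compare $\mathbb E[\mathsf{ALG}(\sigma)]$ with the offline optimum $\mathsf{OPT}(\sigma)$.

Postponing a purchase to the next uncovered request never increases the cost. Hence we may restrict purchases to request times, and we may also allow a purchase while an older card is valid. As in the model of [1], a predicted total is available at every request. PFSUM consults it only when it holds no card, whereas we use all of them.

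Let $\gamma=C/(1-\beta)$. The *weight* of request $i$ is $a_i=p_i/\gamma$, and $W=\sum_i a_i$. The *net cost* of a solution is its number of cards plus the weight of its regular requests. Its actual cost is
$$\gamma\big[(1-\beta)\cdot\text{net cost}+\beta W\big].\tag{3}$$

For a vector $v$ and a set $A$ of requests, write $v(A)=\sum_{i\in A}v_i$. Let $I_i=\{j\le i:t_j>t_i-T\}$. A card bought at request $j$ covers request $i$ exactly when $j\in I_i$. Define
$$y_i=\min\{a_i,\ 1-y(I_i\setminus\{i\})\},\qquad D=\sum_i y_i .$$
Since $I_i\setminus\{i\}\subseteq I_{i-1}$, induction gives $y_i\ge0$ and $y(I_i)\le1$. We call request $i$ *saturated* if $y_i<a_i$. In that case $y(I_i)=1$.

**Lemma 3.1.** *Every solution has net cost at least $D$.*

*Proof.* The requests covered by one card lie in $I_i$, where $i$ is the last of them. Their $y$-values therefore sum to at most $1$. A regular request $i$ costs $a_i\ge y_i$. ∎

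A *fractional schedule* chooses an amount $z_i\ge0$ at each request $i$, online. It is *safe* if $z(I_i)\ge1$ for every saturated $i$. Its *cost* is
$$\sum_i\Big[z_i+y_i\big(1-z(I_i)\big)^+\Big].$$

**Lemma 3.2.** *Fix $\kappa\in[0,1)$. Every fractional schedule, possibly randomized, yields a randomized algorithm with the following property. If on $\sigma$ the schedule is safe and has expected cost at most $\lambda D/(1-\kappa)$, where $\lambda\ge1$, then $\mathbb E[\mathsf{ALG}(\sigma)]\le\lambda\Lambda(\kappa)\,\mathsf{OPT}(\sigma)$.*

*Proof.* Let $Z_i=z_1+\dots+z_i$ and draw $U$ uniformly from $[0,1)$. Buy at request $i$ if $(Z_{i-1},Z_i]$ meets $U+\mathbb Z$. This has probability at most $z_i$, and request $i$ is regular with probability $(1-z(I_i))^+$. By safety, the latter is positive only if $a_i=y_i$. So the expected net cost is at most the expected cost of the schedule.

Write $\Lambda=\Lambda(\kappa)$. With probability $q=\beta\kappa\Lambda$, buy nothing at all, and otherwise use this rounding. We have $1-q=(1-\kappa)\Lambda$ and $(1-\beta)q+\beta=\beta\Lambda$. By (3), the expected cost is at most $\gamma\Lambda[(1-\beta)\lambda D+\beta W]$. Now apply Lemma 3.1. ∎

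For lower bounds we use Yao's principle. If every deterministic algorithm has $\mathbb E[\mathsf{ALG}]\ge\rho\,\mathbb E[\mathsf{OPT}]$ on some random input, then no randomized algorithm has ratio below $\rho$.

## 4 Lower and Upper Bounds for Short-Term Predictions

### 4.1 First Construction

Even when a card is certain to pay off, a card bought slightly later may cover an expensive trip that is not yet visible. We make the expected gain from waiting equal to its price.

**Theorem 4.1.** *For every $\zeta\in(0,1)$,*
$$\delta_{\rm tot}\ge\delta_T\ge1+\frac{(1-\beta)(\zeta-\zeta^2/2)}{(1-\beta)(1+\zeta^2/2)+\beta\big(1+\zeta-\ln(1-\zeta)\big)}.\tag{4}$$

*Proof.* Lookahead $T$ determines the totals, which gives the first inequality.

Take integers $0<h<n$ and $0<\epsilon<T/h$. The *early* requests occur at times $k\epsilon$ for $k=0,\dots,h$. Their weight is $1/n$ for $k<h$ and $1$ for $k=h$. For each $k=1,\dots,h$, independently with probability $1/(n-h+k)$, add a *late* request of index $k$ and weight $1$ at time $T+(k-\frac12)\epsilon$. The late requests visible at time $k\epsilon$ are those of index at most $k$. These are also the late requests covered by a card bought at that time.

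Let $L$ be the largest index of a late request, or $0$ if there is none. Then
$$\Pr[L\le k]=\prod_{j=k+1}^h\frac{n-h+j-1}{n-h+j}=1-\frac{h-k}{n}.$$
A single card bought at time $L\epsilon$ gives net cost $1+L/n$. Its expectation is $1+h(h+1)/(2n^2)$.

Fix a deterministic algorithm. Let $K$ be the first $k<h$ such that it buys at time $k\epsilon$, or $K=h$ if there is none. Its net cost is at least
$$K/n+1+\mathbf 1[L>K].$$
Indeed, a request of weight $1$ that is not already covered costs $1$ whether or not a card is bought for it. The event $K=k$ depends only on late requests of index at most $k$, so it is independent of the event $L>k$. The expected net cost is therefore at least
$$\mathbb E\big[K/n+1+(h-K)/n\big]=1+h/n .$$

Finally, $\mathbb E[W]=1+h/n+\sum_{k=1}^h1/(n-h+k)$. Let $n\to\infty$ with $h/n\to\zeta$, and apply (3). ∎

Taking $\zeta=1/2$ and using $\frac32+\ln2<\frac94$ gives the lower bound in (2). For $\beta=0$, the choice $\zeta=\sqrt3-1$ gives $(1+\sqrt3)/2$.

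### 4.2 Second Construction

In the first construction, the algorithm sees a late request as soon as a new card would cover it. If predictions stop short of $T$, we can hide this moment and repeat the dilemma over many periods. The best way to do so is governed by one function, which will also define our algorithm.

Let $\alpha=\frac\pi4-\frac12$. For $d\in[0,\frac14]$, put
$$\kappa_d=\tan(\alpha+d)-d,\qquad R=\frac1{1-\kappa_d}.$$
The value $\kappa_d$ increases strictly from $\kappa_0=\sec1-\tan1$ to $\kappa_{1/4}<0.35$. Define the *profile*
$$f(s)=\begin{cases}0&0\le s\le d,\\[2pt] R\Big(1-\dfrac{\cos(\alpha+s)}{\cos(\alpha+d)}\Big)&d\le s\le1-d,\\[6pt] 1-R(1-s)&1-d\le s\le1,\end{cases}\qquad S(x)=\int_0^xf(s)\,ds .$$

**Lemma 4.2.**

*(a) The function $f$ is continuous, nondecreasing, convex and $R$-Lipschitz, with $f(0)=0$ and $f(1)=1$. It satisfies $f'(s)=R-f(1-s)$ for $d<s<1$.*

*(b) For all $x\in[0,1]$,*
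$$1-f(1-x)+S(x)\le Rx,\tag{5}$$
*with equality when $x\le1-d$.*

*(c) There is a unique $d^*\in[0,\frac14]$ for which*
$$x+(1-x)f(x)+S(x)\le Rx\tag{6}$$
*holds for all $x\in[0,1]$, with equality at some $x^*\in[d^*,1-d^*]$. It satisfies $0.135<d^*<0.136$.*

The proof is in Appendix A.1. We define $\kappa^*:=\kappa_{d^*}=0.312\ldots$.

**Theorem 4.3.** *We have $\delta_{\rm per}\ge\Lambda(\kappa^*)$, and $\delta_w\ge\Lambda(\kappa^*)$ for every $w<T$.*

*Proof.* Let $d=d^*$. The input consists of clusters $0,\dots,J$, about one period apart. Cluster $j$ has weight $M_j$, where $M_0=x^*$ and $M_j=1$ for $j\ge1$.

**The random process.** Let $U_0,U_1,\dots$ be independent and uniform on $[0,1]$, and put $\xi_j=(U_j-1+M_j)^+$. Start with $\ell_0=x^*$. If $\xi_j>\ell_j-d$, stop and set $J=j$. Otherwise continue with
$$\ell_{j+1}=1-\ell_j+\xi_j .$$
By induction, $d\le\ell_j\le1-d$. Step $j$ stops with probability $M_j-\ell_j+d\ge d$, so $\mathbb E[J+1]\le1/d$.

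**The requests.** Fix an integer $n>1/d$ and $\epsilon_0>0$ with $2n\epsilon_0<T-w$. In the periodic model, use any $w\in(0,T)$. Let $\epsilon_j=\epsilon_0(2n)^{-j}$. Cluster $j$ has $n$ requests of weight $M_j/n$, at times $\tau_j+k\epsilon_j$ for $k=0,\dots,n-1$. Here $\tau_0=0$ and, for $j<J$,
$$k_j=\lfloor n\xi_j/M_j\rfloor,\qquad\tau_{j+1}=\tau_j+T+(k_j+\tfrac12)\epsilon_j .$$
Since $\xi_j\le M_j-d$, we have $k_j\le n-2$.

Cluster $j+1$ spans less than $\epsilon_j/2$ time units. So a card bought at request $k$ of cluster $j$ covers all of cluster $j+1$ if $k>k_j$, and none of it otherwise.

Cluster $j$ lies in $[jT,\,jT+2n\epsilon_0)$. Hence such a card never reaches cluster $j+2$. It also follows that, in either model, the algorithm's information during cluster $j$ depends only on $U_0,\dots,U_{j-1}$.

**The online cost.** Fix a deterministic algorithm and condition on $U_0,\dots,U_{j-1}$. Suppose it buys at request $k$ of cluster $j$, and let $u=kM_j/n$. The card covers weight $M_j-u$ in that cluster. It covers a further cluster only if $\xi_j<u$, which has probability at most $1-M_j+u$. Its expected covered weight is thus at most $1$.

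The net cost is at least $W+\sum_{\text{cards}}(1-\text{weight covered by the card})$. Its expectation is therefore at least $\mathbb E[W]$. By (3),
$$\mathbb E[\mathsf{ALG}]\ge\gamma\,\mathbb E[W].\tag{7}$$

**The offline cost.** Let $O_j$ be the optimal net cost of clusters $0,\dots,j$. Then $O_{-1}=0$ and $O_0\le\ell_0$. Buying at request $k_j+1$ of cluster $j$ gives
$$O_{j+1}\le O_{j-1}+\xi_j+\tfrac1n+1=O_{j-1}+\ell_j+\ell_{j+1}+\tfrac1n .$$
Hence $O_J\le\sum_{j=0}^J(\ell_j+\frac1n)$.

Let $\Phi_j=f(1-\ell_j)$ for $1\le j\le J$, and $\Phi_j=0$ for $j>J$. On the event $J\ge j\ge1$,
$$\mathbb E[\Phi_{j+1}\mid U_0,\dots,U_{j-1}]=\int_0^{\ell_j-d}f(\ell_j-\xi)\,d\xi=S(\ell_j)=\Phi_j-(1-R\ell_j),$$
by equality in (5). Taking expectations and telescoping, we get
$$\mathbb E\sum_{j=1}^J(1-R\ell_j)=\mathbb E[\Phi_1]=(1-x^*)f(x^*)+S(x^*)=(R-1)x^* .$$
The second equality holds because $\xi_0$ has mass $1-x^*$ at $0$ and density $1$ on $(0,x^*)$. The third is equality in (6).

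Since $W=x^*+J$, this says that $\mathbb E[W]=R\,\mathbb E\sum_{j=0}^J\ell_j$. Consequently,
$$\mathbb E[\mathsf{OPT}]\le\gamma\Big[\big((1-\beta)(1-\kappa^*)+\beta\big)\mathbb E[W]+\frac1{nd}\Big].$$
The value $\mathbb E[W]$ does not depend on $n$. Comparing with (7) and letting $n\to\infty$ proves the theorem. ∎

The construction also applies to inexact totals.

**Corollary 4.4.** *If predicted totals may be wrong by $\gamma/2$, every randomized algorithm has ratio at least $\Lambda(\kappa^*)$.*

*Proof.* At a request of cluster $j$, the true total is $\gamma r$ or $\gamma(r+1)$, where $r$ is the remaining weight of that cluster. The prediction $\gamma(r+\frac12)$ has error $\gamma/2$ and reveals nothing about $U_j$. So (7) still holds. ∎

### 4.3 BSUM Algorithm

The second construction punishes an algorithm that makes all its purchases early in a cluster. Our algorithm BSUM (Block SUM) therefore groups requests into blocks. In each block, it buys at least $f(s)$ of a card during the last $s$ units of $y$-value, for every $s$.

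A *block system* is a family of disjoint runs of consecutive requests, called blocks, with two properties.

1. Each block lies within an interval $[t,t+T)$.
2. Each saturated request $i$ belongs to a block $B$, and $I_i\setminus B$ is empty or is a suffix of the preceding block.

Consider a block $B$. For $i\in B$, let $u_i=y(\{j\in B:j\le i\})$, and let $x=y(B)\le1$. If $B$ has a saturated request, let $\ell=u_k$ for the last such request $k$. Otherwise let $\ell=0$. Define
$$N(u)=1-f(1-\ell)+f(x-\ell)-f(x-u),\qquad0\le u\le x.\tag{8}$$
The fractional schedule makes the amount bought in $B$, up to and including request $i$, equal to $N(u_i)$. It buys nothing outside blocks. BSUM rounds this schedule by Lemma 3.2 with $\kappa=\kappa_d$.

**Lemma 4.5.** *For every block system, the schedule is nonnegative and safe. A request $i$ outside all blocks costs at most $y_i$, and a block costs at most*
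$$Q(x,\ell):=1+S(x)-(1-x+\ell)f(1-\ell)+(1-x)f(x-\ell).$$

*Proof.* For $u\le\ell$, convexity gives $f(x-u)-f(x-\ell)\le f(1-u)-f(1-\ell)$. Thus
$$N(u)\ge1-f(1-u)\qquad(0\le u\le\ell).\tag{9}$$
In particular $N(0)\ge0$. As $N$ is nondecreasing, all purchases are nonnegative. Every suffix $A$ of a block satisfies
$$z(A)\ge N(x)-N(x-y(A))=f(y(A)).\tag{10}$$

Let $i\in B$ be saturated. Then $u_i\le\ell$ and $y(I_i\setminus B)=1-u_i$. By (10) for the preceding block and (9),
$$z(I_i)\ge f(1-u_i)+N(u_i)\ge1 .$$
This proves safety.

For the cost, first take $i\in B$ no later than the last saturated request $k$. Then $I_i\supseteq I_k\setminus B$, so
$$1-z(I_i)\le1-f(1-\ell)-N(u_i)=f(x-u_i)-f(x-\ell).$$
For every other $i\in B$,
$$1-z(I_i)\le1-N(u_i)=f(x-u_i)-f(x-\ell)+f(1-\ell).$$
Both bounds are nonnegative and nonincreasing in $u_i$. We may therefore bound their $y$-weighted sums by integrals over $[0,\ell]$ and $[\ell,x]$ respectively:
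$$\sum_{i\in B}y_i\big(1-z(I_i)\big)^+\le S(x)-xf(x-\ell)+(x-\ell)f(1-\ell).$$
Adding the purchases $N(x)=1-f(1-\ell)+f(x-\ell)$ gives $Q(x,\ell)$. The claim about requests outside blocks is immediate. ∎

Observe that $Q(x,x)$ and $Q(x,0)$ are the left sides of (5) and (6). These are the two kinds of cluster in the second construction. Appendix A.2 shows that no intermediate kind is worse.

**Lemma 4.6.** *For $0\le\ell\le x\le1$, we have $Q(x,\ell)\le\max\{Q(x,0),Q(x,x)\}$. Hence $Q(x,\ell)\le Rx$ when $d=d^*$.*

It remains to find, in each model, blocks whose parameters are known in time.

**Proposition 4.7 (Periodic predictions).** *$\delta_{\rm per}\le\Lambda(\kappa^*)$.*

*Proof.* Use $d=d^*$, and let the requests of each nonempty period form a block. This is a block system, and $x$ and $\ell$ are known when the period starts. By Lemmas 4.5 and 4.6, the schedule is safe and costs at most $RD$. Apply Lemma 3.2. ∎

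**Proposition 4.8 (Lookahead).** *For $0<w<T$, we have $\delta_w\le\big(1+2\frac{T-w}T\big)\Lambda(\kappa^*)$.*

*Proof.* Use the preceding schedule, with all period boundaries shifted by a uniform offset in $[0,T)$. Call the first $T-w$ time units of a period its *head*. Once the head ends, the whole period is visible.

At a request $i$ in the head, buy $Ry_i$ in place of the planned amount. At the first request of the period after the head, if there is one, also buy all amounts planned for the head. From that request on, make the planned purchases.

Inequality (10) still holds. If there is a request after the head, purchases have only been added or moved later within the block. If there is none, it follows from $f(s)\le Rs$.

A saturated request in the head has $z(I_i)\ge f(1-u_i)+Ru_i\ge1$, because $f$ is $R$-Lipschitz. After the head, the cumulative purchase is at least $N(u_i)$, so the estimates in Lemma 4.5 apply. Thus the schedule is safe, and a block with head requests $H$ costs at most $Rx+(R+1)y(H)$.

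Each request lies in a head with probability $(T-w)/T$. Since $R+1\le2R$, Lemma 3.2 gives the result. ∎

With rolling totals, the algorithm can tell whether a saturated request lies ahead. It then needs only blocks with $\ell=x$, so (6) is unnecessary and we can take $d=0$.

**Proposition 4.9 (Totals).** *$\delta_{\rm tot}\le\Lambda(\kappa_0)$.*

*Proof.* Use $d=0$. Suppose request $i$ arrives and is not yet in a block. If $[t_i,t_i+T)$ contains no saturated request, leave $i$ outside all blocks. Otherwise open a block running from $i$ to the last saturated request of that interval.

**This is a block system.** Every saturated request $k$ belongs to some block $B$. If $j\in I_k\setminus B$, then $t_k\in[t_j,t_j+T)$. So $j$ was not left outside. Nor did $j$ open a block, since that block would contain $k$. The run $I_k\setminus B$ ends just before $B$, so if nonempty it is a suffix of the preceding block.

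Every block has $\ell=x$. By Lemma 4.5 and (5), the schedule is safe and costs at most $RD$.

**The totals determine the schedule.** Let $V_k=y_1+\dots+y_k$. The definition of $y_k$ reads
$$V_k=\min\{V_{k-1}+a_k,\ V_{j-1}+1\},\qquad j=\min I_k.\tag{11}$$
At request $i$, split the requests of $[t_i,t_i+T)$ into the consecutive groups
$$G_j=\{k\ge i:\ t_{j-1}+T\le t_k<t_j+T\},\qquad j=1,\dots,i,$$
where $t_0=-\infty$. Every $k\in G_j$ has $\min I_k=j$.

The total predicted at $t_j$, together with past prices, determines the weight of all requests before $t_j+T$. So each $a(G_j)$ is known at time $t_i$. Each $V_{j-1}$ depends only on the past and is known as well.

Start from $v=V_{i-1}$ and process the nonempty groups in order. By (11), group $G_j$ contains a saturated request exactly when $v+a(G_j)>V_{j-1}+1$. In that case its last request is saturated. After the group, $v$ becomes $\min\{v+a(G_j),\,V_{j-1}+1\}$.

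This computation tells the algorithm whether to open a block. It also gives the block's value $x$ and its total weight, from which the algorithm recognizes the block's last request. Hence (8) can be followed online, and Lemma 3.2 applies. ∎

Combining Theorems 4.1 and 4.3 with Propositions 4.7 to 4.9 gives our main result.

**Theorem 4.10.** *For all $C,T>0$ and $0\le\beta<1$,*
$$1+\frac{1-\beta}{3(1+\beta)}\le\delta_T\le\delta_{\rm tot}\le\Lambda(\kappa_0)<\Lambda(\kappa^*)=\delta_{\rm per}=\inf_{w<T}\delta_w<\frac e{e-1+\beta}.$$

In particular, the optimal ratio is discontinuous in the window length at $w=T$.

These consistencies are compatible with constant robustness. The following is proved in Appendix A.3.

**Proposition 4.11.** *The algorithms of Propositions 4.7 and 4.9 can be made $5$-robust, for every $\beta$, without changing their consistency.*

This bound is crude. It improves on PFSUM's robustness $1/\beta$ when $\beta<1/5$.

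## 5 Numerical Comparison

The table evaluates the bounds to three decimals. Its last row uses (4) with $\zeta=\sqrt3-1,\ 0.6,\ 0.55$ and $0.5$ respectively.

| | $\beta=0$ | $\beta=1/4$ | $\beta=1/2$ | $\beta=3/4$ |
|---|---|---|---|---|
| PFSUM with exact totals [1] | 2.000 | 1.600 | 1.333 | 1.143 |
| Randomized, no predictions [3] | 1.582 | 1.381 | 1.225 | 1.101 |
| Optimum for periodic predictions, or $w\uparrow T$ | 1.454 | 1.306 | 1.185 | 1.085 |
| BSUM with exact totals | 1.415 | 1.282 | 1.172 | 1.079 |
| Lower bound for totals and lookahead $T$ | 1.366 | 1.208 | 1.114 | 1.049 |

The two ends of (2) differ by a factor below $1.07$ for every $\beta$. Indeed, $\kappa_0<0.2935$, and the quadratic
$$1.07\,(4+2\beta)(0.7065+0.2935\beta)-3(1+\beta)$$
has positive leading coefficient and negative discriminant.

## 6 Discussions and Conclusions

We have found the exact value of knowing one period at a time, and shown that it is also the limit of what any window shorter than $T$ can offer. The same profile describes both the hardest input and the optimal algorithm. The rolling total chosen in [1] is strictly more useful than either kind of prediction.

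Three questions remain. The first is the exact value of $\delta_{\rm tot}$, which for $\beta=0$ lies between $(1+\sqrt3)/2$ and $(1+\cot\frac12)/2$. The second is whether $\delta_w=\Lambda(\kappa^*)$ for some fixed $w<T$. The third concerns small errors. Unlike [1], we prove no upper bound that degrades smoothly with the prediction error, and we do not know the optimal randomized error curve.

## A Appendix

### A.1 Proof of Lemma 4.2

We repeatedly use the identity $\cos(\alpha+1-s)=\sin(\alpha+s)$.

**Part (a).** The middle expression for $f$ vanishes at $d$. At $1-d$ it equals $R(1-\tan(\alpha+d))=1-Rd$. So $f$ is continuous, with $f(0)=0$ and $f(1)=1$. On $(d,1-d)$,
$$f'(s)=R\,\frac{\sin(\alpha+s)}{\cos(\alpha+d)}=R-f(1-s).$$
This derivative is positive and increases to $R$. On $[1-d,1)$ we have $f'(s)=R=R-f(1-s)$, and on $(0,d)$ we have $f'=0$. All the claims follow.

**Part (b).** The left side of (5) vanishes at $0$ and has derivative $f'(1-x)+f(x)$. This equals $R$ for $x<1-d$. For $x>1-d$ it equals $f(x)\le1<R$.

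**Part (c).** Let $\Psi(x)$ be the left side of (6) minus the right side. For $x\le d$, we have $\Psi(x)=-(R-1)x\le0$. For $x>1-d$,
$$\Psi'(x)=R(1-x)-(R-1)\le R(d-\kappa_d)<0,$$
since $d\le\frac14<\kappa_0$. So the condition in (c) says exactly that the maximum of $\Psi$ on $[d,1-d]$ is $0$.

On that interval, put $m=1-x$. Equality in (5) gives
$$\Psi(x)=f(m)+mf(1-m)-m=\frac R{\cos(\alpha+d)}\,E(d,m),$$
where
$$E(d,m)=(1-md)\cos(\alpha+d)+m\sin(\alpha+d)-\cos(\alpha+m)-m\sin(\alpha+m).$$
We have $\partial E/\partial d=-(1-md)\sin(\alpha+d)<0$, and the interval $[d,1-d]$ shrinks as $d$ grows. Therefore
$$\bar E(d):=\max_{d\le m\le1-d}E(d,m)$$
is continuous and strictly decreasing.

To locate its zero, note that
$$\partial E/\partial m=\sin(\alpha+d)-d\cos(\alpha+d)-m\cos(\alpha+m)$$
is convex in $m$ on $[0,1]$. For $0<d\le\frac14$, it is positive at $m=0$ and negative at $m=1-d$. It thus has a unique zero in between, which maximizes $E(d,\cdot)$ there.

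For both $d=0.135$ and $d=0.136$, this zero lies in $(0.355,0.356)$. Evaluating $E$ gives
$$\bar E(0.135)\approx8.3\cdot10^{-5}>0,\qquad\bar E(0.136)\approx-3.1\cdot10^{-4}<0 .$$
This proves (c) and shows that $0.3120<\kappa^*<0.3123$. Numerically, $d^*\approx0.1352$, $x^*\approx0.6446$ and $\kappa^*\approx0.3121$. ∎

### A.2 Proof of Lemma 4.6

Fix $x$, and put $m=1-x$ and $s=1-\ell\in[m,1]$. Then $Q(x,\ell)=1+S(x)-\varphi(s)$, where
$$\varphi(s)=(1-s+m)f(s)-mf(s-m).$$
It suffices to show that $\varphi$ attains its minimum on $[m,1]$ at an endpoint.

**Case I: $s\le1/2$.** Write
$$\varphi(s)=s(1-s)\cdot\frac{f(s)}s+m\big(f(s)-f(s-m)\big).$$
Since $f$ is convex and $f(0)=0$, both $f(s)/s$ and $f(s)-f(s-m)$ are nonnegative and nondecreasing. So is $s(1-s)$. Hence $\varphi$ is nondecreasing on this range.

**Case II: $s\ge1/2$.** Here $f'(s)=R-f(1-s)$ is Lipschitz, and $0\le f''(s)=f'(1-s)\le f'(s)$ almost everywhere. Since $1-s+m\le1$,
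$$\big((1-s+m)f(s)\big)''=(1-s+m)f''(s)-2f'(s)\le0$$
almost everywhere. The term $-mf(s-m)$ is also concave. Hence $\varphi$ is concave on this range.

Together, the two cases give $\varphi(s)\ge\min\{\varphi(m),\varphi(1)\}$. The last statement of the lemma follows from (5) and (6). ∎

### A.3 Proof of Proposition 4.11

At each request, check whether some input with exact predictions would produce all the requests and predictions seen so far. At the first failure, switch permanently to a fresh copy of SUM, which is $(2-\beta)$-competitive [2]. Exact predictions never cause a switch.

Let $\sigma'$ be the part of the input served before the switch, or all of $\sigma$ if there is no switch. It is a prefix of an input with exact predictions, so the fractional schedule is safe on $\sigma'$. Completed blocks and requests outside blocks cost at most $R$ times their $y$-value.

At most one block $B$ is unfinished. If its served requests have $y$-value $u$, they cost at most $N(u)+u\le N(0)+(R+1)u$. If $B$ has no saturated request, then $N(0)=0$. Otherwise, convexity gives $f(x)-f(x-\ell)\ge f(\ell)$, and so
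$$N(0)\le1-f(\ell)\le R(1-\ell)=R\,y(I_k\setminus B),$$
where $k$ is the last saturated request of $B$. The requests of $I_k\setminus B$ precede $B$ and belong to $\sigma'$. The schedule therefore costs at most $2R\,D(\sigma')$.

By Lemma 3.2, the expected cost on $\sigma'$ is at most $2\Lambda(\kappa_d)\,\mathsf{OPT}(\sigma')$. Deleting requests cannot increase the optimum. Hence the overall ratio is at most $2\Lambda(\kappa^*)+2-\beta<5$. ∎
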